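# On a Direct Proof of the Reverse Shrinkage Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordan (2023) showed by means of Farkas' Lemma that, in a linear model whose design matrix $X$ has full column rank, a negative entry in the $i$-th column of $(X^TX+tI)^{-1}$ implies reverse shrinkage: for some real response vector, the ridge estimate at penalty $t$ is nonnegative and its $i$-th component is larger at some higher penalty. We prove this theorem by writing down the response vector and checking one identity. At $t=0$, the vector is a column of $X$. The same construction gives Jordan's theorems on amplification of a single component, centered predictors, shrinkage overshoot and linear mixed models, each under its original assumptions. For designs of full column rank, it also gives a necessary and sufficient condition for reverse shrinkage between two given penalties.

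**Key words:** reverse shrinkage, ridge regression, MAP, resolvent identity, factor scores.

## 1. Introduction

With a single latent ability, a normal prior pulls the maximum likelihood estimate (MLE) toward the population mean. With several abilities, this need not hold for each of them. Suppose that Anna takes a numerical, a verbal and a mixed subtest. Her numerical IQ is estimated at 108 and her verbal IQ at exactly the population mean of 100. We now add independent normal priors centered at 100. Her numerical estimate drops to 105, as expected, but her verbal estimate leaves the mean and rises to 101 (see Sect. 3 for the calculation).

Effects of this kind have been studied under several names. The posterior mean is a matrix weighted average, and its coordinates need not lie between those of the prior mean and the MLE (Chamberlain & Leamer, 1976). Chen, Gong and Xie (2020) analyze this "discrepant posterior phenomenon" for a linear function of the parameters. Jordan (2023) treats the psychometric setting, and his main result (his Theorem 1) produces amplification while *all* components of the initial estimate are at or above the prior mean. His proof differentiates the estimator and applies Farkas' Lemma to a system of inequalities in the responses. We are not aware of another proof of that theorem.

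The aim of this paper is to show that a test taker like Anna is all that the proof requires. We choose the estimate first, namely a unit vector, and then write down responses which produce it. The algebraic identity involved is classical; for a comparison with the MLE it appears in Hoerl and Kennard (1970). Moreover, Jordan himself expresses the derivative of the estimator through the estimate in an informal discussion following his proof. Our contribution is the explicit choice of the response vector, which makes both the duality argument and the derivative unnecessary.

The proof and its consequences are given in Sect. 2. Numerical examples (Sect. 3) show the limits of the theorem, Sect. 4 explains the choice geometrically, and Sect. 5 discusses the scope of the results. The appendix compares the argument with the earlier ones.

## 2. Theoretical Analysis

We begin with the main theorem (Case 1). We then apply the same construction to centered predictors (Case 2), to sign reversals and to the prediction of random effects. Throughout, $e_j$ is the $j$-th unit vector, inequalities between vectors are componentwise, and responses may be arbitrary real vectors.

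### 2.1. Case 1: Linear Model with Known Offset

After subtraction of the offset, the model is $y=X\beta+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$, where the $k\times p$ matrix $X$ has full column rank. For a penalty $s\ge 0$, put

$$A(s):=X^TX+sI,\qquad \hat\beta(s):=A(s)^{-1}X^Ty .$$

Thus $\hat\beta(0)$ is the MLE, and for $s>0$, $\hat\beta(s)$ is the maximum a posteriori estimate (MAP) under the prior $N(0,\frac{\sigma^2}{s}I)$. The matrix $A(s)$ is symmetric and positive definite. We denote the entries of its inverse by $m_{ij}(s)=m_{ji}(s)$. By Cramer's rule, they are continuous in $s$.

**Theorem 1** (Jordan, 2023, Theorem 1). *Suppose that $X$ has full column rank, that $t\ge0$, and that some entry in column $i$ of $(X^TX+tI)^{-1}$ is negative. Then there exist a response vector $y^*$ and a penalty $t'>t$ for which*

*(a) $\hat\beta(t)\ge 0$,*

*(b) $\hat\beta_i(t')>\hat\beta_i(t)\ge0$.*

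*Remark.* In testing terms, no ability is estimated below average, and yet a stronger prior moves the $i$-th estimate away from the average.

*Proof.* Choose $j$ with $m_{ij}(t)<0$, and set $y^*:=X(X^TX)^{-1}A(t)e_j$. For every $s\ge0$ we have $X^Ty^*=A(t)e_j=A(s)e_j-(s-t)e_j$, and therefore

$$\hat\beta(s)=e_j-(s-t)A(s)^{-1}e_j. \tag{1}$$

Setting $s=t$ gives $\hat\beta(t)=e_j\ge0$. By continuity, $m_{ij}(t')<0$ for every $t'>t$ close enough to $t$. For such $t'$, (1) gives $\hat\beta_i(t')-\hat\beta_i(t)=-(t'-t)\,m_{ij}(t')>0$. $\square$

This completes the proof of the main theorem. For $t=0$, the response vector is simply $y^*=Xe_j$, the $j$-th column of the design matrix.

For the remaining results, we note that any $b\in\mathbb R^p$ can take the place of $e_j$. The response vector

$$y_b:=X(X^TX)^{-1}A(t)\,b \tag{2}$$

yields $\hat\beta(t)=b$. Further, every response vector with $\hat\beta(t)=b$ satisfies $X^Ty=A(t)b$, so that the calculation leading to (1) gives

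$$\hat\beta(s)=b-(s-t)A(s)^{-1}b. \tag{3}$$

**Corollary 1.** *Let $X$ have full column rank, and fix $t'>t\ge0$. A response vector with properties (a) and (b) exists if and only if column $i$ of $A(t')^{-1}$ has a negative entry. In that case, it can be chosen such that all components of $\hat\beta(t)$ are strictly positive.*

*Proof.* By (2), every $b\ge0$ occurs as $\hat\beta(t)$. By (3),

$$\hat\beta_i(t')-\hat\beta_i(t)=-(t'-t)\sum_l m_{il}(t')\,b_l .$$

If all $m_{il}(t')$ are nonnegative, this is nonpositive for every $b\ge0$. If $m_{ij}(t')<0$, it is positive for $b=(1,\dots,1)^T+c\,e_j$ with $c>0$ large. $\square$

If the other components of $\hat\beta(t)$ are allowed to be negative, a nonzero off-diagonal entry of either sign suffices. Both estimates of the $i$-th component can then be prescribed.

**Theorem 2.** *Suppose that $X$ has full column rank, that $t\ge0$, and that column $i$ of $A(t)^{-1}$ is not a multiple of $e_i$. Then, for every $t'>t$ and all real numbers $a,a'$, there is a response vector $y^*$ in the column space of $X$ with*

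$$\hat\beta_i(t)=a,\qquad \hat\beta_i(t')=a'.$$

*Remark.* The choice $(a,a')=(1,2)$ gives Theorem 2 of Jordan (2023), now for every $t'>t$. Since $m_{ii}(t)>0$, it makes no difference whether the hypothesis says "multiple" or "positive multiple."

*Proof.* The vector $A(s)^{-1}e_i$ is a multiple of $e_i$ exactly when $e_i$ is an eigenvector of $X^TX$, a condition which does not involve $s$. Hence $m_{ij}(t')\neq0$ for some $j\ne i$. Take $y^*=y_b$ with $b=a\,e_i+c\,e_j$. Then $\hat\beta_i(t)=a$, and (3) gives

$$\hat\beta_i(t')=a-(t'-t)\big(a\,m_{ii}(t')+c\,m_{ij}(t')\big).$$

The coefficient of $c$ is nonzero, so $c$ can be chosen to make this equal to $a'$. $\square$

*Generalizations:*

- *Unequal error variances and prior correlations.* Let $W$ and $\Sigma$ be positive definite, and redefine $A(s):=X^TWX+s\Sigma^{-1}$ and $\hat\beta(s):=A(s)^{-1}X^TWy$. With $y_b:=X(X^TWX)^{-1}A(t)b$, the same calculation gives
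$$\hat\beta(s)=b-(s-t)A(s)^{-1}\Sigma^{-1}b .$$
Row $i$ of $A(s)^{-1}\Sigma^{-1}$ is the transpose of column $i$ of $\Sigma^{-1}A(s)^{-1}=(X^TWX\Sigma+sI)^{-1}$. Hence Theorem 1, Corollary 1 and Theorem 2 hold with this column in the hypothesis and its entries in place of the $m_{ij}(s)$. In the proof of Theorem 2, the eigenvector condition then refers to $X^TWX\Sigma$.

- *An explicit range of penalties.* Return to $W=I$ and $\Sigma=I$, and let $\lambda$ be the smallest eigenvalue of $X^TX$. For $t'>t$, the matrix $A(t')^{-1}-A(t)^{-1}=-(t'-t)A(t')^{-1}A(t)^{-1}$ has spectral norm less than $(t'-t)/(\lambda+t)^2$, and the same bound holds for each of its entries. The proof of Theorem 1 therefore works whenever
$$0<t'-t\le(\lambda+t)^2\,|m_{ij}(t)|.$$

### 2.2. Case 2: Centered Predictors and Responses

In a model with an unpenalized intercept, the predictors and the response are centered. The constructed response vector then has to sum to zero, and it does so automatically.

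**Corollary 2** (Jordan, 2023, Theorem 3). *Under the assumptions of Theorem 2, let $X^T\mathbf 1=0$, where $\mathbf 1$ is the vector of ones. For every $t'>t$, there is a response vector with $\mathbf 1^Ty^*=0$ and $\hat\beta_i(t')>\hat\beta_i(t)>0$.*

*Proof.* Apply Theorem 2 with $(a,a')=(1,2)$. Every vector in the column space of $X$ is orthogonal to $\mathbf 1$. $\square$

### 2.3. Overshooting the Prior Mean

An estimate may also cross the prior mean when the penalty increases. This requires no separate argument.

**Corollary 3** (Jordan, 2023, Theorem 4). *Under the assumptions of Theorem 2, for every $t'>t$ there is a response vector with $\hat\beta_i(t)>0>\hat\beta_i(t')$.*

*Proof.* Apply Theorem 2 with $(a,a')=(1,-1)$. $\square$

### 2.4. Outlook: Random Effects in a Linear Mixed Model

Consider $y=Zu+\epsilon$, with the fixed effects already subtracted. The vectors $u$ and $\epsilon$ are independent, with zero means and positive definite covariance matrices $s^{-1}\Sigma$ and $\sigma^2I$, where $s>0$. The best linear prediction of $u_i$ (Searle, Casella, & McCulloch, 2006, ch. 7) is

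$$\hat u_i(s)=w^TV(s)^{-1}y,\qquad w:=Z\Sigma e_i,\qquad V(s):=Z\Sigma Z^T+s\sigma^2I .$$

**Theorem 3.** *Let $t>0$, and suppose that $w$ is neither zero nor an eigenvector of $V(t)$. Then, for every $t'>t$ and all real numbers $a,a'$, there is a response vector with $\hat u_i(t)=a$ and $\hat u_i(t')=a'$.*

*Remark.* The choice $(a,a')=(1,2)$ gives Theorem 5 of Jordan (2023).

*Proof.* Put $v:=V(t')^{-1}w$. For $y=V(t)b=V(t')b-(t'-t)\sigma^2b$, we obtain

$$\hat u_i(t)=w^Tb,\qquad \hat u_i(t')=w^Tb-(t'-t)\sigma^2\,v^Tb .$$

The matrices $V(t)$ and $V(t')^{-1}$ have the same eigenvectors, so $v$ is not a multiple of $w$. Hence the component $r$ of $v$ orthogonal to $w$ is nonzero. Take $b=a\,w/(w^Tw)+c\,r$. Then $\hat u_i(t)=a$, while $\hat u_i(t')$ is an affine function of $c$ with slope $-(t'-t)\sigma^2r^Tr\ne0$. It therefore attains the value $a'$. $\square$

## 3. Numerical Examples

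### 3.1. The Two-Dimensional Test

For Anna's test, let the rows of $X$ be $(1,0)$, $(1,1)$ and $(0,1)$, and measure abilities as deviations from 100. With $t=0$ and $t'=1$, Eq. (3) reads

$$\hat\beta(1)=\frac18\begin{pmatrix}5&1\\1&5\end{pmatrix}\hat\beta(0).$$

Anna's responses $(8,8,0)^T$ are a multiple of the first column of $X$. They give $\hat\beta(0)=(8,0)^T$ and $\hat\beta(1)=(5,1)^T$, which are the values reported in Sect. 1.

### 3.2. The Higher Penalty Cannot Be Arbitrary

Every positive definite matrix equals $X^TX$ for some $X$ of full column rank, so it suffices to specify $X^TX$. For

$$X^TX=\begin{pmatrix}5&-3&-1\\-3&5&3\\-1&3&5\end{pmatrix}\quad\text{we have}\quad A(s)^{-1}e_1=\frac{1}{\det A(s)}\begin{pmatrix}s^2+10s+16\\3s+12\\s-4\end{pmatrix}.$$

The leading principal minors of $X^TX$ are 5, 16 and 48, and Theorem 1 applies with $t=0$ and $i=1$. By Corollary 1, (a) and (b) can be satisfied precisely for $0<t'<4$. A restriction on $t'$, such as the one supplied by our continuity step, is thus unavoidable.

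### 3.3. The Negative Entry Is Not Necessary

Now let

$$X^TX=\begin{pmatrix}3&-2&1\\-2&4&-2\\1&-2&3\end{pmatrix},\qquad (X^TX)^{-1}=\frac14\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}.$$

The inverse has no negative entry. However, $m_{13}(s)=-s/\det A(s)$. For $y^*=Xe_3$, Eq. (1) with $t=0$ gives $\hat\beta(0)=e_3$ and

$$\hat\beta_1(t')=\frac{t'^2}{\det A(t')}>0=\hat\beta_1(0)\qquad\text{for all } t'>0 .$$

In the remarks after his Theorem 1, Jordan calls the negative-entry condition necessary and sufficient. This is correct when amplification means a strictly positive derivative at $t$, which is the property his proof examines. For (a) and (b) as stated, the exact condition is the one in Corollary 1.

## 4. Geometric Explanation

In terms of the responses, requirement (a) describes a cone whose faces depend on the design. In terms of the estimate $b=\hat\beta(t)$, it describes the nonnegative orthant, and by (2) every point of the orthant is attained. By (3), the change in the $i$-th component is a linear function of $b$. A linear function which is positive somewhere on the orthant is positive at one of the unit vectors, so no other candidates need to be tried.

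In the example of Sect. 3.1, the nonnegative estimates with an amplified verbal component form the wedge $b_1>3b_2\ge0$. Anna is located on its lower edge. The prior pulls her numerical estimate down, the mixed subtest is then underpredicted, and her verbal estimate rises to compensate. Since that estimate starts at the prior mean, the prior initially exerts no opposing pull on it.

## 5. Discussion

We have shown that the reverse shrinkage theorem follows from one explicit response vector, and that Theorems 2–5 of Jordan (2023) follow from the same device. The vector also has a practical reading. For $t=0$, a negative entry $m_{ij}(0)$ identifies an affected test taker: one whose error-free responses reflect above-average ability on dimension $j$ and average ability on all others.

Although that test taker lies on the boundary of the orthant, the effect is not confined to the boundary. Under the condition of Corollary 1, the responses with strictly positive $\hat\beta(t)$ and $\hat\beta_i(t')>\hat\beta_i(t)$ form a nonempty open set. This set has positive probability under the normal model.

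The construction relies on the linearity of the estimator and on the freedom to choose real-valued responses. In logistic and ordinal models, only finitely many estimates are attainable for a given test and penalty, and we make no claim about these models. Likewise, we have not addressed Jordan's results on partially flat priors or on the scoring direction of items.

## A Relation to the Earlier Arguments

Jordan's proof of Theorem 1 has three steps. It differentiates the matrix inverse to obtain $\hat\beta'(t)=-A(t)^{-2}X^Ty$. It then uses Farkas' Lemma to decide whether the $p$ inequalities $\hat\beta(t)\ge0$ imply $\hat\beta_i'(t)\le0$. Finally, it solves for the multipliers by cancelling $XA(t)^{-1}$. The response vector is obtained from the failure of the implication and is not exhibited. His later discussion of response vectors describes amplification by a half-space condition on the estimate, and is the closest precursor of Sect. 4. The proof in Sect. 2.1 replaces the three steps by a substitution into the definition of $\hat\beta$, followed by the continuity of a single matrix entry.

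Chen et al. (2020, Theorem 3.1 and Corollary 3.1) compare the posterior mean with the MLE and the prior mean through the signs of two linear forms in the data. They show that a discrepancy has positive probability unless these forms are positively proportional. Our Theorems 2 and 3 also rest on the nonproportionality of two linear forms, and the case $t=0$ of Theorem 2 is close to their corollary. These two results of Chen et al. do not impose the componentwise constraint (a), which distinguishes Theorem 1.
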